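# Worst-Case Correlations in Graphon Q-noise Control: A Sharp Degree Threshold for Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large network, the noise intensity at each node is far easier to bound than the correlations between nodes. This article asks when the most expensive correlation for a linear quadratic regulator is common noise, in which one Brownian motion drives every node. The systems considered have scalar node states, local controls and costs, and a bounded non-negative symmetric interaction kernel. Under equal variance bounds, common noise maximizes the optimal long-range average cost on all such graphons of maximum degree at most $\Delta$ if and only if $\Delta$ is at most the closed-loop decay rate of an isolated node. Above this threshold the property can fail for graphons of arbitrarily small operator norm. For fixed local parameters, the largest ratio of the worst-case cost to the common-noise cost has order $\sqrt\Delta$ as $\Delta\to\infty$. The Riccati solution need not have a non-negative kernel, and the proof rests instead on a monotonicity theorem for reversible Markov chains with killing.

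## 1 Introduction

The disturbances acting on a large network are rarely independent, and the cost of regulating the network depends on their joint law. A network of $N$ nodes has $N$ variances but of order $N^2$ correlations. Performance guarantees which use only the variances are therefore desirable.

Graphons [12] give a setting in which such guarantees can be stated independently of $N$. Their use in linear control was developed by Gao and Caines [10]. Dunyak and Caines [7], [8] added spatially correlated disturbances, called Q-noise, and solved the resulting linear quadratic problems by the Hilbert space methods of Ichikawa [11]. Graphon games with common noise are treated in [15] and ergodic graphon control in [3], in both cases for a given noise law.

The closest earlier result is the Maximum Trace Lemma of [8]. There an adversary has one noise budget for the whole network and spends it on the leading eigenfunction of the graphon. Cianfanelli, Damonte, Como and Fagnani [5] consider a single weighted variance budget in a static network equilibrium. They show by Perron–Frobenius theory that the worst shocks are positively correlated, under assumptions which make the cost matrix entrywise positive. Distributionally robust control [14] treats neighbourhoods of a nominal noise law. In the present problem every node has its own variance constraint, and the cost matrix has entries of both signs.

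The following subsections state the question and its answer. Section 2 contains the model and a monotonicity theorem for finite networks. Section 3 proves that common noise is the worst case under a degree condition. Section 4 shows that the condition is sharp and measures the failure beyond it. Examples are given in Section 5 and open questions in Section 6.

### 1.1 Motivation: Networks with Unknown Correlations

Let $\boldsymbol A$ be a bounded non-negative symmetric kernel on $[0,1]^2$. Consider the system

$$d\boldsymbol x_t=\big((\boldsymbol A+a\mathbb I)\boldsymbol x_t+b\,\boldsymbol u_t\big)dt+d\boldsymbol w_t \tag{1}$$

in $L_2[0,1]$, with performance function

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(m\|\boldsymbol x_t\|^2+r\|\boldsymbol u_t\|^2\big)dt. \tag{2}$$

Throughout, $a$ is real, $b\ne0$ and $m,r>0$. Let $J(\mathbf Q)$ be the optimal value when $\boldsymbol w$ has covariance $\mathbf Q$.

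Suppose it is known only that $\mathbf Q(\alpha,\alpha)\le1$ at each node $\alpha$. Since all interactions are cooperative, one expects the greatest cost when all nodes are pushed together, that is, when $\mathbf Q\equiv1$. If so, the single-noise model certifies performance for every correlation structure. The question is when this expectation is correct.

### 1.2 Worst-Case Q-noise Control

Define

$$\Delta(\boldsymbol A)=\operatorname*{ess\,sup}_{\alpha}\int_0^1\boldsymbol A(\alpha,\beta)\,d\beta,\qquad \gamma=\sqrt{a^2+b^2m/r}. \tag{3}$$

The first is the maximum degree. The second is the decay rate of an optimally controlled isolated node. The following results are proved for (1)–(2).

- If $\Delta(\boldsymbol A)\le\gamma$, common noise is a worst case, and it is the only one when $\boldsymbol A$ is connected (Theorem 3.2). For $b=m=r=1$ this covers every $[0,1]$-valued graphon and every $a$.
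- For each $\Delta>\gamma$, common noise fails to be a worst case on some bounded non-negative step kernel with maximum degree at most $\Delta$ and arbitrarily small operator norm (Theorem 4.1).
- For fixed $a,b,m,r$, the largest factor by which common noise underestimates the worst case has order $\sqrt\Delta$ as $\Delta\to\infty$ (Theorem 4.2).

### 1.3 The Special Case of Regular Graphons

If all degrees are equal, the constant function is a leading eigenfunction of $\boldsymbol A$, and the eigenvalue argument of [8] settles the question. For an irregular graphon the leading eigenfunction generally violates the node constraints.

One might instead hope that the Riccati solution $S$ is entrywise non-negative, but this fails for arbitrarily weak coupling. Take $a=0$, $b=m=r=1$, and a path on five nodes with edge weights $\varepsilon$. Then $S=A+(\mathbb I+A^2)^{1/2}$ and $S_{15}=-\varepsilon^4/8+O(\varepsilon^6)$, so correlation between the end nodes lowers the cost. One must show that such savings cannot be exploited without losing more on other pairs.

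## 2 Preliminaries

### 2.1 Notation

- A *graphon* is a bounded, measurable, symmetric, non-negative kernel on $[0,1]^2$, identified with its integral operator. Its values may exceed one.
- A graphon is *connected* if it does not vanish almost everywhere on $E\times E^c$ for any set $E$ of measure $0<|E|<1$.
- $\mathbf 1$ is the constant function one, and $v\otimes v$ is the kernel $v(\alpha)v(\beta)$.
- The entries of a vector $p$ are written $p(i)$. Products, quotients and inequalities of vectors and functions are pointwise.
- For symmetric matrices and operators, $\preceq$ is the positive semidefinite order.

### 2.2 Q-noise with Bounded Node Variances

Q-noise is taken in the series form $\boldsymbol w_t=\sum_jv_jW^j_t$, where the $W^j$ are independent Brownian motions and $\sum_j\|v_j\|^2<\infty$. Its covariance is $\mathbf Q=\sum_jv_j\otimes v_j$, with diagonal $\mathbf Q(\alpha,\alpha)=\sum_jv_j(\alpha)^2$.

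**Definition 2.1.** Let $\sigma$ be bounded, measurable and strictly positive. The set $\mathcal Q_\sigma$ consists of the covariances with $\mathbf Q(\alpha,\alpha)\le\sigma(\alpha)^2$ almost everywhere. *Common noise* is the process $\sigma W_t$, whose covariance is $\sigma\otimes\sigma$.

By the Cauchy–Schwarz inequality, $|\mathbf Q(\alpha,\beta)|\le\sigma(\alpha)\sigma(\beta)$ for $\mathbf Q\in\mathcal Q_\sigma$.

### 2.3 The Optimal Cost

Put

$$F(\lambda)=\lambda+a+\sqrt{\lambda^2+2a\lambda+\gamma^2},\qquad s_0=F(0)=a+\gamma>0.$$

The positive solution of the algebraic Riccati equation for (1)–(2) is $S=(r/b^2)F(\boldsymbol A)$. The feedback $\boldsymbol u_t=-(b/r)S\boldsymbol x_t$ is optimal for every $\mathbf Q$, and [8, Sec. 3.2]

$$J(\mathbf Q)=\operatorname{trace}(S\mathbf Q)=\frac r{b^2}\sum_j\langle v_j,F(\boldsymbol A)v_j\rangle. \tag{4}$$

The function $F$ is positive, increasing and convex, with $F'(0)=s_0/\gamma$. Its square root term is 1-Lipschitz and at least $|\lambda+a|$. Hence, with $a_-=\max(-a,0)$,

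$$F(\lambda)\ge s_0\Big(1+\frac\lambda\gamma\Big),\qquad \lambda+|\lambda|-2a_-\le F(\lambda)\le s_0+\lambda+|\lambda|. \tag{5}$$

*Remark.* Under the single budget $\operatorname{trace}\mathbf Q\le1$, the supremum of $J$ is $(r/b^2)F(\lambda_{\max})$, which is the value in the Maximum Trace Lemma. That lemma is stated with the Hilbert–Schmidt norm, which agrees with the trace for rank one covariances. The trace is the normalization needed: $n^{-1/2}$ times a rank $n$ projection has Hilbert–Schmidt norm one and cost of order $\sqrt n$.

### 2.4 Disagreement on Finite Networks

For a symmetric matrix $H$, a strictly positive vector $p$ and a vector $\mu$, define

$$\mathcal E^p_H(\mu)=\frac12\sum_{i,i'}H_{ii'}\,p(i)p(i')\big(\mu(i)-\mu(i')\big)^2=\langle p\mu^2,Hp\rangle-\langle p\mu,H(p\mu)\rangle. \tag{6}$$

This form is linear in $H$ and vanishes for diagonal $H$. Moreover,

$$\mathcal E^p_H(\mu)\ge0\ \text{ for all }\mu\iff H\preceq\operatorname{diag}(Hp/p). \tag{7}$$

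Inequalities of this kind are the standard dual certificates for semidefinite programs with diagonal constraints [6]. When $H$ has entries of both signs, (7) asserts the semidefiniteness of a signed Laplacian [16].

**Theorem 2.1 (Monotonicity with Killing).** *Let $K$ be a symmetric matrix with non-negative entries, and let $p>0$ satisfy $Kp\le p$. For any vector $\mu$, the numbers $e_n=\mathcal E^p_{K^n}(\mu)$ satisfy*

$$\frac{e_{n+2}}{n+2}\le\frac{e_n}{n},\qquad n\ge1.$$

*Proof:* See Appendix A.

The numbers $K_{ii'}p(i')/p(i)$ are the transition probabilities of a reversible Markov chain with killing. Up to normalization, $e_n$ is the mean squared displacement of $\mu$ in $n$ steps, with killed paths contributing zero.

When $Kp=p$, the theorem follows from the spectral theorem, as do Ball's Markov type inequality [1] and related comparisons of random walk Laplacians [4]. With killing, $e_n$ is no longer a spectral average. The step of two is necessary, since $e_2=0<e_3$ on a single edge when $\mu$ is not constant.

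## 3 Worst-Case Correlations

### 3.1 Long-Range Average

The Taylor coefficients of $F$ change sign infinitely often. They do, however, satisfy the partial sum inequalities which Theorem 2.1 requires.

**Lemma 3.1.** *Let $-1<y<1$, and write $z+\sqrt{1-2yz+z^2}=1+\sum_{n\ge1}c_nz^n$. Then $\sum_n|c_n|<\infty$, and for every $k\ge0$,*

$$\sum_{j=0}^k(2j+2)c_{2j+2}\ge0,\qquad \sum_{j=0}^k(2j+1)c_{2j+1}\ge1-\sqrt{\frac{1+y}2}.$$

*Proof:* See Appendix B.

**Theorem 3.2 (Worst-Case Correlation).** *Let $\boldsymbol A$ be a graphon with $\boldsymbol A\sigma\le\gamma\sigma$ almost everywhere, and put $\kappa=1-\sqrt{(\gamma-a)/(2\gamma)}>0$. Then every $\mathbf Q\in\mathcal Q_\sigma$ satisfies*

$$J(\sigma\otimes\sigma)-J(\mathbf Q)\ \ge\ \frac{r\kappa}{b^2}\iint\boldsymbol A(\alpha,\beta)\big(\sigma(\alpha)\sigma(\beta)-\mathbf Q(\alpha,\beta)\big)\,d\alpha\,d\beta\ \ge\ 0. \tag{8}$$

*Hence $\max_{\mathcal Q_\sigma}J=\langle\sigma,S\sigma\rangle$. If $\boldsymbol A$ is connected, $\sigma\otimes\sigma$ is the only maximizer. For $\sigma=\mathbf 1$, the hypothesis is $\Delta(\boldsymbol A)\le\gamma$.*

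*Proof:* Let $y=-a/\gamma$ and $G(\lambda)=F(\lambda)-\kappa\lambda$. Since $\kappa\le(1-y)/2\le s_0/\gamma$, the positivity of $F$ and (5) show that $G>0$ on the real line.

*Finite networks.* Take $K,p,\mu,e_n$ as in Theorem 2.1. The spectrum of $K$ lies in $[-1,1]$, so

$$G(\gamma K)=s_0\mathbb I+\gamma\Big(\sum_{n\ge1}c_nK^n-\kappa K\Big).$$

Write $c_ne_n=(nc_n)(e_n/n)$. Along each parity class the sequence $e_n/n$ is non-negative and non-increasing. By summation by parts and Lemma 3.1, the even terms have a non-negative sum, and the odd terms have sum at least $\kappa e_1$. Therefore

$$\mathcal E^p_{G(\gamma K)}(\mu)=\gamma\Big(\sum_{n\ge1}c_ne_n-\kappa e_1\Big)\ge0. \tag{9}$$

*Passage to the graphon.* Let $I_1,\dots,I_{2^N}$ be the dyadic intervals of length $2^{-N}$. Set

$$p(i)=\|\sigma\mathbf 1_{I_i}\|,\qquad \phi_i=\sigma\mathbf 1_{I_i}/p(i),\qquad K_{ii'}=\gamma^{-1}\langle\phi_i,\boldsymbol A\phi_{i'}\rangle.$$

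Then $K$ is symmetric and non-negative, and $(Kp)(i)=\gamma^{-1}\langle\phi_i,\boldsymbol A\sigma\rangle\le p(i)$.

Let $\Pi_N$ be the orthogonal projection onto the span of the $\phi_i$. Since $\sigma>0$, $\Pi_N\to\mathbb I$ strongly, and so $G(\Pi_N\boldsymbol A\Pi_N)\to G(\boldsymbol A)$ strongly. For a dyadic step function $\mu$ and large $N$, the functions $\sigma,\sigma\mu,\sigma\mu^2$ have coordinates $p,p\mu,p\mu^2$ in the basis $(\phi_i)$. Letting $N\to\infty$ in (9) gives

$$\langle\sigma\mu,G(\boldsymbol A)(\sigma\mu)\rangle\le\langle\sigma\mu^2,G(\boldsymbol A)\sigma\rangle. \tag{10}$$

By bounded almost everywhere approximation, (10) holds for all bounded measurable $\mu$. Its left side is non-negative, so taking $\mu$ to be an indicator function shows that $G(\boldsymbol A)\sigma\ge0$.

*Conclusion.* Let $\mathbf Q=\sum_jv_j\otimes v_j\in\mathcal Q_\sigma$ and $\mu_j=v_j/\sigma$, so that $\sum_j\mu_j^2\le1$. Summing (10) over $j$ yields

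$$\operatorname{trace}(G(\boldsymbol A)\mathbf Q)\le\langle\sigma,G(\boldsymbol A)\sigma\rangle.$$

This is the first inequality in (8). The second holds because the integrand is non-negative.

If $\mathbf Q$ is a maximizer, then $\sum_j\mu_j(\alpha)\mu_j(\beta)=1$ for almost every pair with $\boldsymbol A(\alpha,\beta)>0$. For these pairs $\mu_j(\alpha)=\mu_j(\beta)$ for all $j$. When $\boldsymbol A$ is connected, each set $\{\mu_j>c\}$ therefore has measure zero or one. Thus every $\mu_j$ is constant and $\mathbf Q=\sigma\otimes\sigma$. $\square$

*Remark.* The optimal feedback does not depend on $\mathbf Q$. Under the hypothesis of the theorem, it therefore forms a saddle point with common noise in the game between the controller and an adversary who selects $\mathbf Q\in\mathcal Q_\sigma$. Inequality (8) also quantifies the saving from imperfect correlation, using only pairs of adjacent nodes.

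**Corollary 3.2.1.** *Consider the finite network $dx_t=(Hx_t+bu_t)dt+dW_t$ with cost (2), where $H$ is symmetric with non-negative off-diagonal entries. Suppose that $H\sigma\le0$ for a vector $\sigma>0$. Then, for all $b\ne0$ and $m,r>0$, the covariance $\sigma\sigma^{\mathsf T}$ maximizes the optimal cost subject to $Q_{ii}\le\sigma(i)^2$.*

*Proof:* Put $a=\min_iH_{ii}$ and $K=(H-a\mathbb I)/\gamma$. Then $K$ is non-negative and $K\sigma\le(|a|/\gamma)\sigma\le\sigma$. Apply (9) with $p=\sigma$ and conclude as above. $\square$

With $\sigma$ constant, this covers every undirected consensus network, with or without leakage or grounded nodes, whatever its degrees.

### 3.2 Exponential Discounting

**Corollary 3.2.2.** *Let the running cost in (2) be discounted at rate $\rho>0$. If $\boldsymbol A\sigma\le\sqrt{(a-\rho/2)^2+b^2m/r}\;\sigma$, then common noise maximizes the optimal discounted cost over $\mathcal Q_\sigma$ for every initial state.*

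*Proof:* The optimal cost is $\langle\boldsymbol x_0,S^\rho\boldsymbol x_0\rangle+\rho^{-1}\operatorname{trace}(S^\rho\mathbf Q)$, where $S^\rho$ is $S$ with $a$ replaced by $a-\rho/2$ [8, Sec. 3.3]. Apply Theorem 3.2. $\square$

## 4 High Degree Graphons

In this section $\sigma=\mathbf 1$ and $a,b,m,r$ are fixed. Define

$$\Gamma(\Delta)=\sup\Big\{\frac{J(\mathbf Q)}{J(\mathbf 1\otimes\mathbf 1)}:\ \boldsymbol A\text{ a graphon},\ \Delta(\boldsymbol A)\le\Delta,\ \mathbf Q\in\mathcal Q_{\mathbf 1}\Big\}.$$

### 4.1 Sharpness of the Threshold

The number $\gamma$ is the modulus of the branch points $-a\pm\mathrm i\,b\sqrt{m/r}$ of $F$. Such branch points are known to govern the spatial decay of optimal feedback in translation invariant systems [2]. Here they are detected by a layered graphon which has a very small spectrum but acts on step functions almost as a shift.

**Theorem 4.1.** *Let $\Delta>\gamma$ and $\varepsilon>0$. There exist a connected step graphon with $\Delta(\boldsymbol A)\le\Delta$ and $\|\boldsymbol A\|_{\rm op}\le\varepsilon$, and a rank two covariance with $\mathbf Q(\alpha,\alpha)=1$, such that $J(\mathbf Q)>J(\mathbf 1\otimes\mathbf 1)$. Consequently, $\Gamma(\Delta)=1$ if and only if $\Delta\le\gamma$.*

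*Proof:* Fix $d\in(\gamma,\Delta)$. The series $F(\lambda)=\sum_kF_k\lambda^k$ has radius of convergence $\gamma$, and $F$ is analytic at $\lambda=\gamma$. Hence

$$\frac{F(dz)-F(0)}{1-z}=\sum_{n\ge1}\Big(\sum_{k=1}^nF_kd^k\Big)z^n$$

has radius of convergence $\gamma/d<1$ and is analytic at $z=\gamma/d$. By Pringsheim's theorem [9, Thm. IV.6], a power series with non-negative coefficients is singular at the positive point of its circle of convergence. There is therefore an $n$ with

$$\sum_{k=1}^nF_kd^k<0. \tag{11}$$

Partition $[0,1]$ into intervals $I_0,\dots,I_n$ with $|I_{i-1}|=\delta|I_i|$. Let $\boldsymbol A=d/|I_i|$ on $I_{i-1}\times I_i$ and on its transpose, for $1\le i\le n$, and let $\boldsymbol A=0$ elsewhere. On functions constant on each interval, $\boldsymbol A$ acts as the matrix

$$(T_\delta v)(i)=d\,v(i+1)+d\delta\,v(i-1),\qquad v(-1)=v(n+1)=0,$$

and it vanishes on their orthogonal complement. In the basis of normalized indicators it is tridiagonal, with zero diagonal and off-diagonal entries $d\sqrt\delta$. Thus $\Delta(\boldsymbol A)\le d(1+\delta)$ and $\|\boldsymbol A\|_{\rm op}\le2d\sqrt\delta$, and both required bounds hold for small $\delta$.

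The Cauchy integral formula on the circle $|\lambda|=\gamma/2$ shows that $F(T_\delta)\to F(T_0)=\sum_{k=0}^nF_kT_0^k$ as $\delta\to0$. The value $f_0$ of $F(\boldsymbol A)\mathbf 1$ on $I_0$ therefore tends to $\sum_{k=0}^nF_kd^k$. By (11), $f_0<F(0)$ for small $\delta$.

Let $v$ equal $1$ and $-1$ on the two halves of $I_0$, and $0$ elsewhere. Then $\boldsymbol Av=0$. The covariance

$$\mathbf Q=\cos(\eta v)\otimes\cos(\eta v)+\sin(\eta v)\otimes\sin(\eta v)$$

has unit diagonal. By (4),

$$\begin{aligned}\frac{b^2}r\big(J(\mathbf Q)-J(\mathbf 1\otimes\mathbf 1)\big)&=\eta^2\big(\langle v,F(\boldsymbol A)v\rangle-\langle v^2,F(\boldsymbol A)\mathbf 1\rangle\big)+O(\eta^4)\\&=\eta^2|I_0|\big(F(0)-f_0\big)+O(\eta^4).\end{aligned}$$

This is positive for small $\eta>0$. The last assertion now follows from Theorem 3.2. $\square$

### 4.2 Growth Beyond the Threshold

**Theorem 4.2.** *For $\Delta\ge\gamma$,*

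$$\frac1{10}\sqrt{\frac\Delta{s_0}}-\frac{2a_-}{5s_0}\ \le\ \Gamma(\Delta)\ \le\ \max\Big(1,\frac\gamma{s_0}\Big)+\frac{\sqrt{\gamma\Delta}}{2s_0}.$$

*In particular, if $a=0$ then $\frac1{10}\sqrt{\Delta/\gamma}\le\Gamma(\Delta)\le1+\frac12\sqrt{\Delta/\gamma}$.*

*Proof: Upper bound.* Let $\bar d=\langle\mathbf 1,\boldsymbol A\mathbf 1\rangle$ and $|\boldsymbol A|=(\boldsymbol A^2)^{1/2}$. The kernels of $\boldsymbol A$ and $\boldsymbol A^2$ are non-negative and $|\mathbf Q(\alpha,\beta)|\le1$, so

$$\operatorname{trace}(\boldsymbol A\mathbf Q)\le\bar d,\qquad \operatorname{trace}(\boldsymbol A^2\mathbf Q)\le\|\boldsymbol A\mathbf 1\|^2\le\Delta\bar d.$$

Since $\operatorname{trace}\mathbf Q\le1$, the Cauchy–Schwarz inequality gives $\operatorname{trace}(|\boldsymbol A|\mathbf Q)\le\sqrt{\Delta\bar d}$. By (5),

$$\frac{J(\mathbf Q)}{J(\mathbf 1\otimes\mathbf 1)}\le\frac{s_0+\bar d+\sqrt{\Delta\bar d}}{s_0(1+\bar d/\gamma)}.$$

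The first two terms of the numerator contribute at most $\max(1,\gamma/s_0)$. For the third, use $1+\bar d/\gamma\ge2\sqrt{\bar d/\gamma}$.

*Lower bound.* Put $d=\Delta/2$ and $\eta=s_0/\Delta<2$. Split $[0,1]$ into a core $C$ and a periphery $U$ with $|C|=\eta|U|$, and split these into equal halves $C_\pm$ and $U_\pm$. Let $\boldsymbol A=d/|C|$ on $C\times C$. Let $\boldsymbol A=2d/|U|$ on $C_+\times U_+$, on $C_-\times U_-$ and on their transposes, and let $\boldsymbol A=0$ elsewhere. The degree is $2d$ on $C$ and $d\eta$ on $U$, so $\Delta(\boldsymbol A)=\Delta$.

Let $v=\pm1$ on $C_\pm\cup U_\pm$, so that $v\otimes v\in\mathcal Q_{\mathbf 1}$. Then $\boldsymbol Av=dv$ on $C$ and $\boldsymbol Av=d\eta v$ on $U$. It follows that $\langle v,\boldsymbol Av\rangle\ge0$ and $\boldsymbol A^2v=d^2\eta v$. By (5),

$$\langle v,F(\boldsymbol A)v\rangle\ge d\sqrt\eta-2a_-=\tfrac12\sqrt{s_0\Delta}-2a_-.$$

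On the span of $\mathbf 1_C$ and $\mathbf 1_U$, the operator $\boldsymbol A$ has trace $d$ and determinant $-d^2\eta$. One eigenvalue is therefore negative and the other exceeds $d$. At both of them, (5) gives $F(\lambda)\le s_0+2\lambda^2/d$. Since $\|\boldsymbol A\mathbf 1\|^2=d^2\eta(4+\eta)/(1+\eta)\le4d^2\eta$,

$$\langle\mathbf 1,F(\boldsymbol A)\mathbf 1\rangle\le s_0+8d\eta=5s_0.$$

The lower bound follows from these two estimates. $\square$

*Remark.* The kernels in these proofs may take large values. Multiplying $\boldsymbol A$, $a$ and $b$ by the same small constant makes them $[0,1]$-valued and changes neither $\Delta/\gamma$ nor any cost ratio. Sharpness within the $[0,1]$-valued class for a *fixed* $\gamma$ is not claimed.

## 5 Examples

Take $a=0$ and $b=m=r=1$, as in Table 1 of [8]. Then $\gamma=1$. For every $[0,1]$-valued graphon, the worst case over $\mathcal Q_{\mathbf 1}$ equals

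$$\big\langle\mathbf 1,\big(\boldsymbol A+(\mathbb I+\boldsymbol A^2)^{1/2}\big)\mathbf 1\big\rangle.$$

| Graphon | $\Delta(\boldsymbol A)$ | Worst case, $\operatorname{trace}\mathbf Q\le1$ | Worst case, $\mathbf Q(\alpha,\alpha)\le1$ |
|---|---|---|---|
| $(\alpha^2-1)(\beta^2-1)$ | $2/3$ | $5/3\approx1.667$ | $14/9\approx1.556$ |
| $0.5$ (Erdős–Rényi) | $1/2$ | $1.618$ | $1.618$ |
| $1-\max(\alpha,\beta)$ (uniform attachment) | $1/2$ | $1.484$ | $1.397$ |

In the first row, the non-zero eigenvalue is $8/15$, and the projection of $\mathbf 1$ on its eigenfunction has squared norm $5/6$. In the third, the eigenvalues are $\lambda_k=((k-\frac12)\pi)^{-2}$ for $k\ge1$, and the last entry is $\sum_k2\lambda_kF(\lambda_k)$.

The two constraints rank the networks differently. The rank one graphon is the most vulnerable of the three under a total budget, whereas the Erdős–Rényi graphon is the most vulnerable under node bounds.

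The table in [8] also contains the signed kernel $\cos(2\pi(\alpha-\beta))$, which shows that non-negativity cannot be dropped. For this kernel common noise costs $1$, while the unit-variance covariance $\mathbf Q(\alpha,\beta)=\cos(2\pi(\alpha-\beta))$ costs $F(1/2)\approx1.618$.

## 6 Future Directions

Three questions remain open. First, on a finite horizon the branch points of $F$ are replaced by poles that move with the horizon, and the corresponding threshold is not determined here. Second, the proofs use scalar states and local controls and costs; the cases of vector states and graphon-coupled actuators are untreated. Third, Theorem 4.2 gives the order of $\Gamma(\Delta)$, but not its asymptotic constant or the structure of the maximizing covariances.

## Appendix A: Proof of Theorem 2.1

Replacing $K$ by $(1-\varepsilon)K+\varepsilon pp^{\mathsf T}/\|p\|^2$ and letting $\varepsilon\to0$, we may assume that all entries of $K$ are positive. Since $Kp\le p$, the spectrum of $K$ lies in $[-1,1]$.

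For $n=1$, let $\tilde K=K+\operatorname{diag}((p-Kp)/p)$. Then $\tilde Kp=p$, and $\tilde K^3\ge K^3$ entrywise. Since $1-\lambda^3\le3(1-\lambda)$ on $[-1,1]$,

$$e_3\le\langle p\mu,(\mathbb I-\tilde K^3)(p\mu)\rangle\le3\langle p\mu,(\mathbb I-\tilde K)(p\mu)\rangle=3e_1.$$

Now fix $n\ge2$, and put

$$\tau=n/2,\quad h=\lfloor n/2\rfloor,\quad l=n-h,\quad \vartheta=h/\tau\in(0,1],$$

$$\Lambda=\mathbb I+\tau(\mathbb I-K^2)\succeq\mathbb I,\qquad p_j=K^jp,\qquad k_j=\Lambda p_j.$$

Then $0<p_{j+1}\le p_j\le k_j$ and $Kk_j=k_{j+1}$. Since $\mathcal E^p_{K^n\Lambda}(\mu)=(1+\tau)e_n-\tau e_{n+2}$, by (7) it suffices to prove

$$K^n\Lambda\preceq D:=\operatorname{diag}(k_n/p). \tag{A.1}$$

The following identity will be used twice. For a vector $\pi>0$ and arbitrary real numbers $t_i$,

$$\mathcal E^\pi_{K^2}(\mu)=\sum_i\Big\{(K\pi)(i)\sum_{i'}K_{ii'}\pi(i')\big(\mu(i')-t_i\big)^2-\Big[\sum_{i'}K_{ii'}\pi(i')\big(\mu(i')-t_i\big)\Big]^2\Big\}. \tag{A.2}$$

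It follows from (6) by writing $(K^2)_{i'i''}=\sum_iK_{ii'}K_{ii''}$ and expanding each square about $t_i$.

**Step 1: a decreasing quantity.** Fix a vector $g$. For $j\ge l$ define

$$g_j=K^{j-l}g,\qquad \mu_j=g_j/k_j,\qquad q_j=g_j^2/k_j,\qquad d_j=Kq_j-q_{j+1},$$

$$V_j=\langle q_j,p_j\rangle-\langle g_j,\Lambda^{-1}g_j\rangle,\qquad Y_j=\langle d_j,p_{j+1}\rangle.$$

The number $\mu_{j+1}(i)$ is the mean of $\mu_j$ under the weights $K_{ii'}k_j(i')$. Hence

$$d_j(i)=\sum_{i'}K_{ii'}k_j(i')\big(\mu_j(i')-\mu_{j+1}(i)\big)^2\ge0.$$

Apply (A.2) with $\pi=p_j$ and $t_i=\mu_{j+1}(i)$. Since $p_j\le k_j$, this gives $\mathcal E^{p_j}_{K^2}(\mu_j)\le Y_j$.

Next use $\langle g_j,\Lambda^{-1}g_j\rangle\ge2\langle g_j,z\rangle-\langle z,\Lambda z\rangle$ with $z=p_j\mu_j$. For this choice, $\langle g_j,z\rangle=\langle q_j,p_j\rangle=\langle p_j\mu_j^2,\Lambda p_j\rangle$. Therefore

$$V_j\le-\mathcal E^{p_j}_\Lambda(\mu_j)=\tau\,\mathcal E^{p_j}_{K^2}(\mu_j)\le\tau Y_j. \tag{A.3}$$

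The relation $\tau K^2=(1+\tau)\mathbb I-\Lambda$ gives

$$\tau\langle q_j,p_{j+2}\rangle=(1+\tau)\langle q_j,p_j\rangle-\|g_j\|^2,$$

$$\tau\langle g_{j+1},\Lambda^{-1}g_{j+1}\rangle=(1+\tau)\langle g_j,\Lambda^{-1}g_j\rangle-\|g_j\|^2.$$

Subtract these, and use $Y_j=\langle q_j,p_{j+2}\rangle-\langle q_{j+1},p_{j+1}\rangle$. The result is

$$Y_j=V_j-V_{j+1}+V_j/\tau. \tag{A.4}$$

Together, (A.3) and (A.4) show that $V_{j+1}\le V_j$.

**Step 2: summation and duality.** For $l\le j<n$ we have $p_{n-j-1}\ge p_{j+1}$, so

$$\langle q_{j+1},p_{n-j-1}\rangle=\langle q_j,p_{n-j}\rangle-\langle d_j,p_{n-j-1}\rangle\le\langle q_j,p_{n-j}\rangle-Y_j.$$

By (A.4) and the monotonicity of $V_j$,

$$\sum_{j=l}^{n-1}Y_j=V_l-V_n+\frac1\tau\sum_{j=l}^{n-1}V_j\ge V_l-(1-\vartheta)V_n\ge\vartheta V_l.$$

Hence $\langle q_n,p\rangle\le\langle q_l,p_h\rangle-\vartheta V_l$. As $g$ is arbitrary, this says that

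$$K^hD^{-1}K^h\preceq B:=\vartheta\Lambda^{-1}+\Omega,\qquad \Omega=\operatorname{diag}(\omega/k_l),\quad \omega=p_h-\vartheta p_l\ge0.$$

The matrix $B$ is positive definite. Thus $D^{-1/2}K^hB^{-1/2}$ is a contraction, and so is its transpose. Consequently

$$K^hB^{-1}K^h\preceq D. \tag{A.5}$$

If $n$ is even, then $\vartheta=1$, $\omega=0$ and $B^{-1}=\Lambda$, so (A.5) is (A.1).

**Step 3: an auxiliary inequality for odd $n$.** Let $n=2h+1\ge3$. Then $0<\vartheta<1$ and $1/\tau=2(1-\vartheta)$. Put

$$\pi=p_h,\qquad R=(\mathbb I-\vartheta K)^{-1},\qquad Z=K\Lambda R.$$

Here $\omega=R^{-1}\pi>0$ and $Z\omega=k_l$. We claim that

$$Z\preceq\Omega^{-1}. \tag{A.6}$$

By (7), this is the assertion $\mathcal E^\omega_Z\ge0$. Since $\Lambda=\tau((3-2\vartheta)\mathbb I-K^2)$, multiplication by $R^{-1}$ verifies the identity

$$\frac{\vartheta^3}\tau Z=\vartheta K+\vartheta^2K^2+(1-\vartheta)^2(1+2\vartheta)(\mathbb I-R).$$

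Fix $\mu$ and omit it from the notation. The claim becomes

$$(1-\vartheta)^2(1+2\vartheta)\,\mathcal E^\omega_R\le\vartheta\,\mathcal E^\omega_K+\vartheta^2\mathcal E^\omega_{K^2}. \tag{A.7}$$

Define

$$\delta=\pi-K\pi\ge0,\qquad \zeta=K(\pi\mu)-\mu K\pi,\qquad X=\sum_{i,i'}K_{ii'}\delta(i)\pi(i')\big(\mu(i)-\mu(i')\big)^2.$$

Then $R(\omega\mu)=\pi\mu+\vartheta R\zeta$ and $\langle\pi\mu,\zeta\rangle=-\mathcal E^\pi_K$. Substitution in (6) gives

$$\mathcal E^\omega_R=\vartheta\,\mathcal E^\pi_K-\vartheta^2\langle\zeta,R\zeta\rangle.$$

Identity (A.2) with $t_i=\mu(i)$ gives $\mathcal E^\pi_{K^2}=2\mathcal E^\pi_K-X-\|\zeta\|^2$. Since $(1+2\vartheta)R\succeq\mathbb I$, it follows that

$$(1+2\vartheta)\,\mathcal E^\omega_R\le(\vartheta+2\vartheta^2)\,\mathcal E^\pi_K-\vartheta^2\|\zeta\|^2=\vartheta\big(\mathcal E^\pi_K+\vartheta X\big)+\vartheta^2\mathcal E^\pi_{K^2}.$$

Finally, $\omega=(1-\vartheta)\pi+\vartheta\delta\ge(1-\vartheta)(\pi+\vartheta\delta)$. As $K$ and $K^2$ have non-negative entries,

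$$\mathcal E^\omega_K\ge(1-\vartheta)^2\big(\mathcal E^\pi_K+\vartheta X\big),\qquad \mathcal E^\omega_{K^2}\ge(1-\vartheta)^2\mathcal E^\pi_{K^2}.$$

This proves (A.7), and hence (A.6).

**Step 4: conclusion for odd $n$.** For any vector $\xi$, put $z_1=\Lambda^{-1}\xi$, $z_2=\Omega\xi$ and $z_3=R^{-1}z_1-Kz_2$. Then $B\xi=\vartheta z_1+z_2$. By (A.6),

$$\begin{aligned}\langle B\xi,B^{-1}B\xi\rangle&=\vartheta\langle z_1,\Lambda z_1\rangle+\langle z_2,\Omega^{-1}z_2\rangle\\&\ge\vartheta\langle z_1,\Lambda z_1\rangle+\langle z_2,Zz_2\rangle\\&=\langle B\xi,K\Lambda B\xi\rangle+\vartheta\langle z_3,\Lambda Rz_3\rangle.\end{aligned}$$

The last equality follows by expansion, because $K$, $\Lambda$ and $R$ commute. The matrix $\Lambda R$ is positive definite, so $K\Lambda\preceq B^{-1}$. By (A.5),

$$K^n\Lambda=K^h(K\Lambda)K^h\preceq D,$$

which is (A.1). $\square$

## Appendix B: Proof of Lemma 3.1

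Write $y=\cos\theta$ with $0<\theta<\pi$. The square root factors as $(1-e^{\mathrm i\theta}z)^{1/2}(1-e^{-\mathrm i\theta}z)^{1/2}$. Each factor has absolutely summable coefficients, so $\sum_n|c_n|<\infty$.

The Legendre polynomials satisfy $(1-2yz+z^2)^{-1/2}=\sum_nP_n(y)z^n$. Differentiating the series which defines $c_n$ gives

$$c_1=1-y,\qquad nc_n=P_{n-2}(y)-yP_{n-1}(y)\quad(n\ge2).$$

Let $\Sigma_n=P_0+\dots+P_n$. Since $P_n(-y)=(-1)^nP_n(y)$,

$$\sum_{j=0}^k(2j+2)c_{2j+2}=\frac{1-y}2\Sigma_{2k+1}(y)+\frac{1+y}2\Sigma_{2k+1}(-y),$$

$$\sum_{j=0}^k(2j+1)c_{2j+1}=1+\frac{1-y}2\Sigma_{2k}(y)-\frac{1+y}2\Sigma_{2k}(-y).$$

Both assertions therefore follow by applying, at $y$ and at $-y$, the bounds

$$0\le\Sigma_n(y)\le\sqrt{\frac2{1-y}}. \tag{B.1}$$

The lower bound is Fejér's inequality, and its classical proof also gives the upper bound. The Dirichlet–Mehler formula [13, Sec. 4.8] states that

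$$P_n(\cos\theta)=\frac2\pi\int_\theta^\pi\frac{\sin((n+\frac12)\varphi)}{\sqrt{2(\cos\theta-\cos\varphi)}}\,d\varphi.$$

Summing it gives

$$\Sigma_n(\cos\theta)=\frac2\pi\int_\theta^\pi\frac{\sin^2((n+1)\varphi/2)}{\sin(\varphi/2)\sqrt{2(\cos\theta-\cos\varphi)}}\,d\varphi\ge0.$$

Bound the numerator by one and substitute $t=\cot(\varphi/2)$. Then

$$\Sigma_n(\cos\theta)\le\frac2\pi\int_0^{\cot(\theta/2)}\frac{dt}{\sqrt{\cos^2(\theta/2)-t^2\sin^2(\theta/2)}}=\frac1{\sin(\theta/2)},$$

which completes the proof of (B.1). $\square$
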